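# Convex Dueling Bandits by Covariance Matrix Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous dueling bandit problem, where a learner repeatedly picks two points of a $d$-dimensional convex body and sees only the outcome of a noisy comparison between them. The winning probability is an unknown link function of the difference in their convex costs. The best previous regret bound we know of for this problem is of order $T^{3/4}$, improving to $\sqrt T$ for smooth and strongly convex costs. We prove a bound of $\tilde O(d^{3/2}\sqrt T)$ without either assumption. It holds for every monotone Lipschitz link that satisfies the stochastic triangle inequality or arises from additive noise, and it depends only logarithmically on the slope of the link. For links as flat as $u^p$ at the origin, we obtain $\tilde O(d^{p+1/2}\sqrt T)$ and show that the exponent of $d$ must grow linearly with $p$. The algorithm is the log-determinant update from bandit PCA, driven by wins instead of losses. It coincides with a two-offspring version of the covariance matrix adaptation evolution strategy and uses $O(d^2)$ arithmetic operations per round.

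## 1 Introduction

Suppose that we want to tune the parameters of a search engine from the reactions of its users. A user cannot report the quality of a parameter vector as a number, but can indicate, unreliably, which of two vectors gave better results. Every poor vector that we try also costs that user something. Yue and Joachims (2009) introduced *dueling bandits* to model this situation.

In their model, a point $x$ in a convex set has a convex cost $f(x)$ and beats $y$ with probability $\frac12+\psi(f(y)-f(x))$. Neither $f$ nor the *link* $\psi$ is known. The learner is charged the margin by which the best point would have beaten the two points it tried. Yue and Joachims proved regret of order $T^{3/4}$ for Lipschitz costs and smooth links. Kumagai (2017) obtained $O(d\sqrt{T\log T})$ when the cost is smooth and strongly convex and the slope of the link is bounded below. To our knowledge, it has remained open whether $\sqrt T$ is attainable for general convex costs and an unknown link.

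For a linear link and a fixed cost, the problem reduces to bandit convex optimization (Ailon et al., 2014). A nonlinear link obstructs this reduction, because the probability of losing a duel is no longer convex in the point played. The outcome may reveal little about the size of a cost difference, either because the link saturates or because it is flat near zero.

We answer the question affirmatively, with regret $\tilde O(d^{3/2}\sqrt T)$ for a class of links that includes the logistic and probit models. We need no smoothness or curvature of the cost and no lower bound on the slope of the link. The cost and the link may both change adversarially, provided that the costs share a minimizer. The result extends to links that behave like $u^p$ near zero. There it finds an $\varepsilon$-minimizer in $\tilde O(\varepsilon^{-2p})$ duels, which is optimal in $\varepsilon$ up to logarithms. The previous rate was $\tilde O(\varepsilon^{-4p})$ and required smoothness (Saha et al., 2022).

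Our starting point is the bandit PCA algorithm of Kotłowski and Neu (2019). They combine the log-determinant regularizer with a matrix estimate whose size, measured relative to the current iterate, does not depend on the conditioning of that iterate. We use their update to learn a Gaussian search distribution, replacing the observed loss by the indicator of a win.

The resulting estimate is no longer unbiased for a loss matrix, so it needs a different analysis. We show that the law of the winner is a mixture of Gaussians restricted to convex sets. Two moments of these sets control the regret. One measures how fast their mass grows under dilation about a near-optimal point, and it pays for typical samples. The other measures how fast the search distribution loses volume, and it pays for rare bad samples. A log-determinant potential bounds the cumulative value of both.

### 1.1 Related work

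Yue et al. (2012) introduced the stochastic triangle inequality for finitely many arms. Jamieson et al. (2012) and Saha et al. (2021) studied convex optimization from comparisons without a regret criterion. Saha et al. (2022) allowed links of order $p$ and reached $\tilde O(\varepsilon^{-2p})$ for smooth and strongly convex costs.

With numerical feedback, Lattimore and György (2023) proved regret $\tilde O(d^{3/2}\sqrt T)$ for unconstrained stochastic convex bandits, and Fokkema et al. (2024) extended their method to constraints. We borrow their strategy of moving the covariance more slowly than the mean and confining the minimizer to a Mahalanobis ball. Differentiating Gaussian averages along dilations about the minimizer, with costs on a logarithmic scale, is an idea of Lee and Valiant (2016). All these methods use function values. Blanchard et al. (2026) recently sharpened the log-determinant approach to bandit PCA itself.

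The update we analyze is not new. It is the rank-$\mu$ update of the evolution strategy CMA-ES (Hansen et al., 2003) with two offspring and one survivor. It is known to be a natural gradient step (Akimoto et al., 2010; Ollivier et al., 2017), and Ye and Zhang (2019) connected a value-based variant to mirror descent. Convergence proofs for rank-based strategies include those of Akimoto et al. (2022) and Gissler (2024, 2026), which concern exact evaluations. Astete-Morales et al. (2015) proved lower bounds for evolution strategies under additive noise. We know of no earlier regret bound for rank-based covariance adaptation.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|x\|_K=\inf\{s>0:x\in sK\}$ for the gauge of $K$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\Phi$ is the standard normal distribution function. The expectation $\mathbb E_t$ conditions on everything determined before the learner's random draws in round $t$.

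## 2 Preliminaries

Let $K\subset\mathbb R^d$ be a known compact convex set that contains the unit ball and lies in the ball of radius $R$ about the origin. An unknown point $x^*\in K$ is fixed in advance. Each round $t=1,\dots,T$, where $T\ge3$, proceeds as follows:

1. Based on the past, the environment picks a link $\psi_t$ and a continuous convex cost $f_t:K\to[0,1]$ with $f_t(x^*)=0$.
2. The learner picks $x_t,y_t\in K$.
3. The learner observes the winner, which is $x_t$ with probability $\frac12+\psi_t(f_t(y_t)-f_t(x_t))$ and $y_t$ otherwise.

The regret is
$$
\mathrm{regret}_T=\mathbb E\sum_{t=1}^T\big[\psi_t(f_t(x_t))+\psi_t(f_t(y_t))\big].
$$

Given $A,p,S\ge1$, we call a link $\psi:\mathbb R\to[-\frac12,\frac12]$ *admissible* if it is odd, nondecreasing and $S$-Lipschitz, and
$$
\psi(ku)\le Ak^p\,\psi(u)\qquad\text{for all }k\ge1,\ u\ge0. \tag{1}
$$
We assume that every $\psi_t$ is admissible. The learner knows only $A$, $p$ and $S$, and $S$ will enter only through its logarithm.

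## 3 Algorithm and main results

The algorithm maintains a Gaussian distribution, draws both contestants from it, and moves it toward the winner.

> **Algorithm 1: Covariance matrix adaptation for duels**
>
> **Parameters:** learning rates $\alpha>0$ and $\beta\in(0,\frac12]$.
>
> **Initialization:** $m_1=0$ and $\Sigma_1=R^2I$.
>
> For $t=1,\dots,T$:
> 1. Draw $x,y$ independently from $\mathcal N(m_t,\Sigma_t)$.
> 2. If both lie in $K$, play $(x,y)$ and let $z_t$ be the winner. Otherwise play $(0,0)$ and let $z_t$ be whichever of $x,y$ has the smaller gauge.
> 3. Set $m_{t+1}=m_t+\alpha(z_t-m_t)$.
> 4. Set $\Sigma_{t+1}=(1-\beta)\Sigma_t+\beta(z_t-m_t)(z_t-m_t)^\top$.

### 3.1 The update as mirror descent

Put $W_t=\Sigma_t^{-1}$ and $w_t=W_t(z_t-m_t)$. Step 4 then reads
$$
W_{t+1}=(W_t^{-1}+\beta\tilde L_t)^{-1},\qquad \tilde L_t=W_t^{-1}w_tw_t^\top W_t^{-1}-W_t^{-1}.
$$
This is an unprojected mirror descent step with regularizer $-\log\det W$. The matrix $\tilde L_t$ is the off-diagonal dense estimate of Kotłowski and Neu, with Gaussian coordinates in place of random signs, weight one on the winner and weight zero on the loser. Its whitened form is
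$$
B_t=W_t^{1/2}\tilde L_tW_t^{1/2}=g_tg_t^\top-I,\qquad g_t=\Sigma_t^{-1/2}(z_t-m_t).
$$
The law of $g_t$ is at most $2\gamma$. Hence the moments of $B_t$ stay bounded however ill-conditioned $\Sigma_t$ becomes.

### 3.2 The law of the winner

Let $Z$ be a symmetric random variable in $[-\infty,\infty]$ with $\mathbb P[Z\le u]=\frac12+\psi_t(u)$ for real $u$. Draw $y\sim\mathcal N(m_t,\Sigma_t)$ independently, and define the closed convex set
$$
Q=\begin{cases}\{x\in K:f_t(x)\le f_t(y)+Z\}&\text{if }y\in K,\\ \|y\|_K\cdot K&\text{otherwise.}\end{cases}
$$
The following lemma takes the place of unbiasedness.

**Lemma 1.** *Let $x\sim\mathcal N(m_t,\Sigma_t)$ be independent of $Q$. For every integrable function $\chi$,*
$$\mathbb E_t\,\chi(z_t)=2\,\mathbb E_t[\mathbf 1\{x\in Q\}\chi(x)].$$

*Proof.* Given $x$ and $y$, the probability over $Z$ that $x\in Q$ equals the probability that step 2 selects $x$. The selection rule treats the two candidates symmetrically. ∎

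### 3.3 Upper bounds on the regret

Write $\ell=\log(dTRS)$. Our main result is the following.

**Theorem 2.** *There is a constant $C_0$, depending only on $A$ and $p$, with the following property. Let $L=C_0\ell^{p+2}$, $\alpha=\sqrt{d/T}$ and $\beta=1/(L^3\sqrt{dT})$. Then Algorithm 1 satisfies*
$$
\mathrm{regret}_T\le L^{2p+3}\,d^{\,p+1/2}\sqrt T .
$$

The usual preference models have $p=1$.

**Corollary 3.** *Suppose that each link is of one of the following two types:*

*(a) It is odd, nondecreasing and $S$-Lipschitz, and satisfies the stochastic triangle inequality $\psi(u+u')\le\psi(u)+\psi(u')$ for $u,u'\ge0$.*

*(b) It results from comparing $f_t(x)+\xi$ with $f_t(y)+\xi'$, where $\xi,\xi'$ are i.i.d. with a density bounded by $S$.*

*Then Algorithm 1, tuned for $A=5$ and $p=1$, has regret $\tilde O(d^{3/2}\sqrt T)$.*

*Proof.* In case (a), $\psi(ku)\le\lceil k\rceil\psi(u)\le2k\psi(u)$.

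In case (b), $\psi(u)=\frac12\mathbb P[|\xi-\xi'|\le u]$ for $u\ge0$, and $\psi$ is $S$-Lipschitz. Partition $\mathbb R$ into intervals of length $u$, with probabilities $\pi_j$ under $\xi$. Then
$$
2\psi(ku)\le\sum_{|i-j|\le\lceil k\rceil}\pi_i\pi_j\le(2\lceil k\rceil+1)\sum_j\pi_j^2\le5k\cdot2\psi(u).
$$
This is a crude form of an inequality of Alon and Yuster (1995). ∎

Case (b) needs no moment assumption on the noise. The theorem also gives an optimization guarantee.

**Corollary 4.** *Suppose that $f_t=f$ and $\psi_t=\psi$ for all $t$, and that $\psi(\varepsilon)>0$. Let $\hat x$ be drawn uniformly from $x_1,\dots,x_T$. Then $T=\tilde O(d^{2p+1}/\psi(\varepsilon)^2)$ rounds suffice for $\mathbb P[f(\hat x)\le\varepsilon]\ge0.9$.*

*Proof.* By Markov's inequality, $\mathbb P[f(\hat x)>\varepsilon]\le\mathrm{regret}_T/(T\psi(\varepsilon))$. ∎

A monotone link of order $u^p$ near zero satisfies (1) for some $A$, which gives the rate $\tilde O(\varepsilon^{-2p})$. For Gaussian or Cauchy noise of scale $s$, the bound is $\tilde O(d^3(1+s^2/\varepsilon^2))$.

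### 3.4 Lower bound on the regret

The dependence on $\varepsilon$ and $T$ is optimal up to logarithms. On $[-1,1]$, the costs $2\varepsilon(1\pm x)$ have disjoint sets of $\varepsilon$-minimizers, and every duel has bias at most $\psi(4\varepsilon)=O(\psi(\varepsilon))$. Telling them apart therefore takes $\Omega(\psi(\varepsilon)^{-2})$ duels. With a linear link and $\varepsilon$ of order $T^{-1/2}$, the same example forces regret $\Omega(\sqrt T)$.

The next theorem, proved in Appendix A.2, shows that a growth condition such as (1) is needed.

**Theorem 5.** *Let $p\ge1$ be an integer, $d\ge16p$ and $T\le(d/(16p))^p$. Let $K$ be the unit ball and $\psi(u)=\frac14\min\{1,(4u)^p\}$ for $u\ge0$. Every algorithm has regret at least $T/4$ on some fixed affine cost.*

This link is admissible with $A=1$ and $S=p$. Thus a bound of the form $\tilde O(d^c\sqrt T)$ requires $c\ge p/2$. Taking $p=\lfloor d/32\rfloor$ shows that a monotone Lipschitz link can force linear regret for exponentially many rounds.

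## 4 Analysis

The proof of Theorem 2 has three ingredients: a bound on one mirror descent step, some facts about Gaussian moments of convex sets, and a lemma that relates these moments to the regret. Only the last uses (1).

Below, $C$ and $c$ denote positive constants that depend on $A$ and $p$ but not on $C_0$. Set
$$
r=dL^2,\qquad a=3\sqrt\ell,\qquad \eta=\frac1{8ST}.
$$
Since the regret is at most $T$, we may assume $T\ge d^3L^8$. Then
$$
r^2\le T,\qquad \alpha d\le1,\qquad \beta r=\alpha/L. \tag{2}
$$

As in bandit PCA, the comparator has to be smoothed. We replace $x^*$ by the $2d$ *comparators* $u=(1-\eta)x^*\pm\frac\eta2e_j$, where $e_1,\dots,e_d$ is the standard basis. By convexity, each satisfies
$$
f_t(u)\le\eta,\qquad \|u\|_K\le1-\eta/2. \tag{3}
$$
For a comparator $u$, let $v_t=\Sigma_t^{-1/2}(u-m_t)$ and $N_t(u)=|v_t|^2$.

**Lemma 6.** *In every round, $\log\det\Sigma_{t+1}-\log\det\Sigma_t\le\beta\operatorname{tr}B_t$, and*
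$$
N_{t+1}(u)-N_t(u)\le-2\alpha\, g_t\cdot v_t-\beta\, v_t^\top B_tv_t+4\alpha^2|g_t|^2+4\beta^2|B_tv_t|^2 .
$$

*Proof.* We drop the index $t$. The new covariance is $\Sigma^{1/2}(I+\beta B)\Sigma^{1/2}$, so the first claim follows from $\log(1+s)\le s$.

Let $h=\alpha g+\beta Bv$, so that $v-\alpha g=(I+\beta B)v-h$. The new value of $N$ is
$$
(v-\alpha g)^\top(I+\beta B)^{-1}(v-\alpha g)=|v|^2-2\alpha\, g\cdot v-\beta\, v^\top Bv+h^\top(I+\beta B)^{-1}h .
$$
Since $I+\beta B\succeq I/2$, the last term is at most $2|h|^2\le4\alpha^2|g|^2+4\beta^2|Bv|^2$. ∎

### 4.1 Gaussian moments of convex sets

For a closed convex set $Q$ and a point $v\in Q$, define
$$
H(Q)=\int_Q(I-gg^\top)\,d\gamma,\qquad \tau(Q)=\operatorname{tr}H(Q),
$$
$$
\rho_v(Q)=\tau(Q)+\int_Qg\cdot v\,d\gamma,\qquad \nu(Q)=\operatorname{dist}(0,Q)\sqrt{\gamma(Q)} .
$$
All four quantities are zero for the empty set. The proof of the next lemma, in Appendix A.1, shows that $\rho_v(Q)$ is the rate at which $\gamma(Q)$ grows under dilation about $v$.

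**Lemma 7.** *Let $Q$ be closed and convex, and let $v\in Q$.*

*(i) $0\le\rho_v(Q)\le\sqrt{2d+|v|^2}$ and $\tau(Q)+\nu(Q)\ge0$.*

*(ii) $v^\top H(Q)v\le|v|\big[a\big(\rho_v(Q)+\tau(Q)+2\nu(Q)\big)+10(\sqrt d+|v|)e^{-a^2/4}\big]$.*

*(iii) $\nu(Q)\le\min\{1,2\gamma(Q)^{1/4}\}$. If $\gamma(Q)\ge\frac34$, then $\nu(Q)=0$ and $\tau(Q)\ge\frac13(1-\gamma(Q))$.*

*(iv) Suppose that $Q=\{\varphi\le s\}$ for a convex $\varphi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $\varphi(v)\le0<s$. If $G(s')=\gamma\{\varphi\le s'\}$ is differentiable at $s$, then $\rho_v(Q)\ge sG'(s)$.*

The left side of (ii) is quadratic in $v$, while the main term on the right carries only one explicit factor $|v|$. This allows the movement of the mean to absorb the effect of a shrinking covariance.

### 4.2 From moments to regret

Fix a round and a comparator, and drop the index $t$. All probabilities in this subsection are conditional on the past. We identify sets and functions with their images under $x\mapsto\Sigma^{-1/2}(x-m)$.

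When $y\in K$, write $F=f(y)$ and $Y=F+Z$. Events and expectations involving $F$ or $Y$ are understood to be restricted to $y\in K$. Let $\tilde Q$ be empty if $Y<2\eta$, and let it equal the set $Q$ of Lemma 1 otherwise. By (3), $\tilde Q$ contains every comparator whenever it is nonempty. Since $\psi$ is $S$-Lipschitz,
$$
\mathbb P[\tilde Q\ne Q]\le\mathbb P[0\le Y<2\eta]\le2S\eta\le1/T. \tag{4}
$$
Define
$$
\rho=2\,\mathbb E\rho_v(\tilde Q),\qquad\tau=2\,\mathbb E\tau(\tilde Q),\qquad\nu=2\,\mathbb E\nu(\tilde Q).
$$
Lemma 7 gives $\rho\ge0$, $\tau+\nu\ge0$ and $\nu\le2$.

Finally, let $b=\mathbb P[x\notin K]$ and $J=b+\mathbb E[\psi(f(x));\,x\in K]$. The expected regret of the round is at most $2J$.

**Lemma 8.** *If $|v|\le r$, then*
$$
\nu\le\tau+C\ell^{p+1}\rho+C/T, \tag{5}
$$
$$
J\le C\big(\tau+\nu+r^{p-1}\ell^{p+1}\rho+1/T\big). \tag{6}
$$

*Proof.* We use two standard facts. First, the distribution function of a convex function of a Gaussian vector is log-concave (Prékopa, 1973). In particular, it is locally absolutely continuous on any open interval where it is positive. Second, for $h\ge0$ and $0<s_1<s_2$, the Cauchy–Schwarz inequality gives
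$$
\int_{s_1}^{s_2}s\,h(s)^2\,ds\ \ge\ \frac{\big(\int_{s_1}^{s_2}h(s)\,ds\big)^2}{\log(s_2/s_1)}. \tag{7}
$$

**Many infeasible samples ($b\ge1/8$).** Let $\varphi(x)=\|x\|_K-1+\eta/2$, and let $h$ be the density of $\varphi(y)$ on $(0,\infty)$. By (3), $\varphi$ is nonpositive at the comparator. For $y\notin K$, we have $\tilde Q=\{\varphi\le\varphi(y)\}$. Lemma 7(iv) therefore gives
$$
\rho\ge2\int_{\eta/2}^\infty s\,h(s)^2\,ds .
$$

Put $\omega^2=\mathbb E|y|^2$. Some coordinate of $y$ has second moment at least $\omega^2/d$, and a nondegenerate scalar Gaussian $\xi$ satisfies $\mathbb P[\xi^2\le\delta^2\mathbb E\xi^2]\le C\delta$. Together with Markov's inequality, this gives $c\,\omega/\sqrt d\le|y|\le6\omega$ with probability at least $15/16$.

For $y\notin K$, we also have $\eta|y|/(2R)\le\varphi(y)\le|y|$. Hence $h$ has mass at least $1/16$ on a subinterval of $[\eta/2,\infty)$ whose endpoints have logarithmic ratio at most $C\ell$. By (7), $\rho\ge c/\ell$. Both claims follow, because $\nu-\tau\le2\nu\le4$ and $J\le1$.

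**Few infeasible samples ($b<1/8$).** Let $G(s)=\mathbb P[F\le s]$. This function is log-concave and positive on $(0,\infty)$, with $G(1)>7/8$.

If $G(2\eta)\ge3/4$, we call the round *settled* and put $q=\Delta=2\eta$. Otherwise choose $q<q_1<q_2$ in $(2\eta,1)$ with
$$
G(q)=\tfrac34,\qquad G(q_1)=\tfrac{13}{16},\qquad G(q_2)=\tfrac78,
$$
and put $w=q_1-q$ and $\Delta=50\ell w$. In an unsettled round, log-concavity and $50\log(13/12)>4$ imply
$$
G(q-\Delta)\le T^{-4},\qquad G'(s')\le\tfrac43G'(s)\quad\text{for almost all }s'\ge s\ge q. \tag{8}
$$

*Step 1: typical samples.* We claim that
$$
\psi(\Delta)\le C\ell^{p+1}\rho+1/T,\qquad \psi(q)\le Cr^{p-1}\ell\rho+1/T. \tag{9}
$$
In a settled round this holds because $\psi(2\eta)\le1/T$.

In an unsettled round, apply Lemma 7(i) and (iv) with $\varphi=f-\eta$, extended by $\infty$ outside $K$. For almost every $s\ge2\eta$,
$$
\tfrac12sG'(s)\le\rho_v(\{f\le s\})\le2r. \tag{10}
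$$
Integrating $G'$ over $[q,q_1]$ gives $q\le64rw$. In particular, $w\ge\eta/(32r)$.

By (8), the density of $Y$ at almost every $s>q$ is at least
$$
\int_q^s\psi'(s-s')\,G'(s')\,ds'\ge\tfrac34G'(s)\,\psi(s-q).
$$
Combining this with (10) yields
$$
\rho\ge\tfrac34\int_{q_1}^{q_2}s\,\psi(s-q)\,G'(s)^2\,ds. \tag{11}
$$
Also, (7) gives $\int_{q_1}^{q_2}(s-q)G'(s)^2\,ds\ge c/\ell$, since $(q_2-q)/w\le32r/\eta$.

We now bound $s\,\psi(s-q)$ from below on $[q_1,q_2]$ in two ways. First, it is at least $(s-q)\psi(w)$. Thus (11) gives $\psi(w)\le C\ell\rho$, and (1) gives the first part of (9). Second, $s/(s-q)\le1+64r$ on this interval, so (1) implies
$$
\psi(q)\le\psi(s)\le A(1+64r)^{p-1}\frac{s}{s-q}\,\psi(s-q).
$$
Substituting this into (11) proves the second part.

*Step 2: bad samples.* Let $J_+=\mathbb E[\psi((f(x)-q)_+);\,x\in K]$. On the event $Y\ge q$, we have $\gamma(\tilde Q)\ge3/4$. Lemma 7(i) and (iii) therefore give
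$$
\tau+\nu\ge\tfrac23\,\mathbb P[Y\ge q,\ x\notin\tilde Q]. \tag{12}
$$

We have $\mathbb P[Y\ge q]\ge1/16$. In an unsettled round this follows from $\mathbb P[F\ge q]\ge1/8$ and $\mathbb P[Z\ge0]=1/2$. In a settled round it follows from $\mathbb P[y\in K]\ge7/8$ and $\mathbb P[Z\ge2\eta]\ge1/4$. Restricting (12) to $x\notin K$ thus gives $\tau+\nu\ge b/24$.

Next, the event $F\in[q-\Delta,q]$ has probability at least $1/2$. Given such an $F$ and any $x\in K$, the probability that $q\le Y<f(x)$ is
$$
\big(\psi(f(x)-F)-\psi(q-F)\big)_+\ \ge\ \psi((f(x)-q)_+)-\psi(\Delta).
$$
Using this in (12), we arrive at
$$
b\le24(\tau+\nu),\qquad J_+\le\psi(\Delta)+3(\tau+\nu). \tag{13}
$$
Since $f(x)\le2\max\{q,(f(x)-q)_+\}$, condition (1) gives $J\le b+A2^p(\psi(q)+J_+)$. Together with (9) and (13), this proves (6).

*Step 3: sets of small measure.* In a settled round, every nonempty $\tilde Q$ has measure at least $3/4$. Then $\nu=0\le\tau$, and (5) holds.

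In an unsettled round, $\nu(\tilde Q)$ vanishes unless $Y<q$. By Lemma 7(iii), (8) and the symmetry of $Z$,
$$
\nu\le\frac4T+2\,\mathbb P[q-\Delta\le Y<q]=\frac4T+2\int_{\mathbb R}\mathbb P[s-\Delta\le F-q<s]\,d\psi(s).
$$

Let $M=64A2^p$. The range $s<-\Delta$ contributes at most $T^{-4}$ to the integral. The range $-\Delta\le s\le M\Delta$ contributes at most $2\psi(M\Delta)$.

For $s>M\Delta$, compare the interval $[s-\Delta,s)$ with $[s/2,s-\Delta)$, which has length at least $M\Delta/4$. By (8),
$$
\mathbb P[s-\Delta\le F-q<s]\le\frac{16}{3M}\,\mathbb P[2(F-q)\ge s].
$$
This last range therefore contributes at most $\frac{16}{3M}\mathbb E\,\psi(2(F-q)_+)\le J_+/12$. Using (1) and (13),
$$
\nu\le4\psi(M\Delta)+\frac{J_+}6+\frac6T\le C\psi(\Delta)+\frac{\tau+\nu}2+\frac6T .
$$
Rearranging and applying (9) proves (5). ∎

### 4.3 The proof of Theorem 2

For each comparator we use the potential
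$$
N_t(u)+\kappa\log\det\Sigma_t=\operatorname{tr}\big((u-m_t)(u-m_t)^\top W_t\big)-\kappa\log\det W_t,
$$
where $\kappa=2\alpha/\beta+3ar$. For large $C_0$ we have $3a\le L$, so $\kappa\beta\le3\alpha$ and $\kappa\le3rL$. Let $\sigma$ be the first round in which $N_t(u)>r^2$ for some comparator, with $\sigma=T+1$ if there is no such round.

**The determinant stays large.** The average of $(u-m_t)(u-m_t)^\top$ over the comparators dominates $\frac{\eta^2}{4d}I$. Hence $\operatorname{tr}W_t\le4dr^2/\eta^2$ for $t<\sigma$. We have $N_1(u)\le1$, so $\sigma\ge2$, and $\Sigma_\sigma\succeq\Sigma_{\sigma-1}/2$. It follows that
$$
\log\det\Sigma_1-\log\det\Sigma_\sigma\le d\log\frac{8dr^2R^2}{\eta^2}\le Cd\ell. \tag{14}
$$

**The drift.** By Lemma 6, the increment of the potential is at most
$$
X_t=-2\alpha\,g_t\cdot v_t-\beta\,v_t^\top B_tv_t+\kappa\beta\operatorname{tr}B_t+4\alpha^2|g_t|^2+4\beta^2|B_tv_t|^2 .
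$$
Summing and using (14) gives
$$
0\le N_\sigma(u)\le1+CrLd\ell+\sum_{t<\sigma}X_t. \tag{15}
$$

Let $t<\sigma$. The law of $g_t$ is at most $2\gamma$, and $\int|(gg^\top-I)v|^2d\gamma=(d+1)|v|^2$. So by (2), the last two terms of $X_t$ have conditional expectation at most $C\alpha^2d$.

For the other terms we use Lemma 1. By (4), replacing $Q$ with $\tilde Q$ changes the expectation of a function $\chi(g_t)$ by at most $\frac2T\|\chi\|_{L^2(\gamma)}$. In particular,
$$
\mathbb E_t\operatorname{tr}B_t\le-\tau_t+3\sqrt d/T. \tag{16}
$$
The total replacement error in $\mathbb E_tX_t$ is at most $C\alpha r/T\le C\alpha^2d$.

The bracket in Lemma 7(ii) is nonnegative, and its last term is at most $C/T$. Bounding $|v_t|$ by $r$ and then applying (5), we obtain
$$
\begin{aligned}
\mathbb E_tX_t&\le-2\alpha(\rho_t-\tau_t)+\beta ra(\rho_t+\tau_t+2\nu_t)-\kappa\beta\tau_t+C\alpha^2d\\
&\le-\big(2\alpha-C\beta ra\ell^{p+1}\big)\rho_t+(2\alpha+3\beta ra-\kappa\beta)\tau_t+C\alpha^2d .
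\end{aligned}
$$
The coefficient of $\tau_t$ is zero by the choice of $\kappa$. Since $\beta r=\alpha/L$, taking $C_0$ large gives
$$
\mathbb E_tX_t\le-\alpha\rho_t+C\alpha^2d. \tag{17}
$$

**The comparators stay close.** For $t<\sigma$, the variable $X_t$ is a polynomial of degree four in $g_t$. By (2), its $L^2(\gamma)$ norm is at most $C\alpha r$. We use two standard inequalities, valid for $k\ge2$:

- Gaussian hypercontractivity: $\|P\|_{L^k(\gamma)}\le k^2\|P\|_{L^2(\gamma)}$ for polynomials $P$ of degree at most four.
- Burkholder's inequality: $\|\sum_t\xi_t\|_k\le k(\sum_t\|\xi_t\|_k^2)^{1/2}$ for martingale differences $\xi_t$.

Take $k=2\ell$ and $\xi_t=\mathbf 1\{t<\sigma\}(X_t-\mathbb E_tX_t)$. Every partial sum then has $L^k$ norm at most $C\ell^3\alpha r\sqrt T=C\ell^3r\sqrt d$.

Apply Markov's inequality and a union bound over the $T$ rounds and $2d$ comparators. With probability at least $1-2dTe^{-2\ell}\ge1-2/T$, no partial sum exceeds $e$ times this bound. On that event, (15) and (17) give, for every comparator,
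$$
N_\sigma(u)\le1+CrLd\ell+Cd^2+C\ell^3r\sqrt d\le r^2 .
$$
The last inequality holds for large $C_0$, because $r=dL^2$ and $L\ge C_0\ell^3$. Therefore $\mathbb P[\sigma\le T]\le2/T$.

**Summing the regret.** Fix one comparator. Taking expectations in (15) and using (17) gives
$$
\mathbb E\sum_{t<\sigma}\rho_t\le r^2/\alpha .
$$
Similarly, Lemma 6, (14) and (16) give
$$
\mathbb E\sum_{t<\sigma}\tau_t\le Cd\ell/\beta+3\sqrt d\le Cr^2/\alpha .
$$
By (5), $\tau_t+\nu_t\le2\tau_t+C\ell^{p+1}\rho_t+C/T$ for $t<\sigma$. Substituting these bounds into (6), we conclude that
$$
\mathrm{regret}_T\le T\,\mathbb P[\sigma\le T]+2\,\mathbb E\sum_{t<\sigma}J_t\le\frac{C\ell^{p+1}r^{p+1}}{\alpha}=C\ell^{p+1}L^{2p+2}d^{\,p+1/2}\sqrt T .
$$
For large $C_0$ we have $C\ell^{p+1}\le L$, which proves the theorem. ∎

### 4.4 Computational cost

It suffices to store $m_t$ and a Cholesky factor of $\Sigma_t$. Sampling takes two matrix–vector products, and step 4 is a rescaling followed by a rank-one update. A round therefore costs $O(d^2)$ arithmetic operations and two evaluations of the gauge of $K$. The algorithm never projects onto $K$ or estimates the link.

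## 5 Discussion

We close with the limits of these results.

**The gap between the upper and lower bounds.** The exponent of $T$ is optimal, but we have not determined the exponent of $d$. Our results place it between $p/2$ and $p+1/2$. For $p=1$ we match the rate that Lattimore and György obtained from numerical feedback, while Kumagai's bound has a better dependence on $d$ under its stronger assumptions. Our logarithmic factors are large, and we have not tried to reduce them.

**Costs without a common minimizer.** Lemma 7 needs the comparator to lie in the winning sets of every round. Removing the common minimizer would require a different argument, since the cumulative preference for a point need not then be quasiconcave.

**Comparison with CMA-ES in practice.** Corollaries 3 and 4 show that rank-based covariance adaptation tolerates additive noise without repeated evaluations or a growing population. Practical implementations also use evolution paths, a separate step size and larger learning rates. Our analysis does not cover these features.

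## Appendix A. Omitted proofs

### A.1 The proof of Lemma 7

For $u\in Q$ and a Lipschitz function $\chi$, define
$$
M_u(\chi)=\frac{d}{d\lambda}\bigg|_{\lambda=1}\int_{u+\lambda(Q-u)}\chi\,d\gamma=\int_Q\Big[(d-|g|^2+g\cdot u)\,\chi+(g-u)\cdot\nabla\chi\Big]d\gamma .
$$
The equality follows from a change of variables and dominated convergence. By convexity, the sets $u+\lambda(Q-u)$ increase with $\lambda$. Hence $M_u$ is a linear functional with $M_u(\chi)\ge0$ whenever $\chi\ge0$, and $M_u(1)=\rho_u(Q)$.

Let $o$ be the point of $Q$ nearest to the origin, so that $|o|\le|v|$. We omit the argument $Q$ below.

**(i)** Positivity gives $\rho_v\ge0$. The upper bound follows from Cauchy–Schwarz and $\int(d-|g|^2+g\cdot v)^2d\gamma=2d+|v|^2$. Cauchy–Schwarz also gives $\int_Qg\cdot o\,d\gamma\le\nu$. Thus $0\le M_o(1)\le\tau+\nu$.

**(ii)** Assume $v\neq0$, and put $e=v/|v|$ and $\zeta=g\cdot e$. The formula for $M_u$ gives $M_o(\zeta)-M_v(\zeta)=e^\top H(v-o)$. Therefore
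$$
v^\top Hv=|v|\big(M_o(\zeta)-M_v(\zeta)+e^\top Ho\big). \tag{18}
$$
Since $\int(e^\top(I-gg^\top)o)^2d\gamma\le2|o|^2$, we have $|e^\top Ho|\le\sqrt2\,\nu\le a\nu$.

Let $\chi=(|\zeta|-a)_+$. Because $a+\chi\pm\zeta\ge0$, positivity gives $|M_u(\zeta)|\le aM_u(1)+M_u(\chi)$. The integrand of $M_u(\chi)$ is at most
$$
\mathbf 1\{|\zeta|>a\}\Big(\big|d-|g|^2\big|\,|\zeta|+|g\cdot u|\,|\zeta|+|\zeta|+|u|\Big).
$$
The four summands have $L^2(\gamma)$ norms at most $\sqrt{2d+8}$, $\sqrt3|u|$, $1$ and $|u|$. Also, $\gamma\{|\zeta|>a\}\le e^{-a^2/2}$. Hence
$$M_u(\chi)\le5(\sqrt d+|u|)e^{-a^2/4}.$$
Substituting the resulting bounds for $u=o$ and $u=v$ into (18) proves the claim.

**(iii)** If $o\ne0$, then $Q$ lies in a halfspace at distance $|o|$ from the origin, so $\gamma(Q)\le\frac12e^{-|o|^2/2}$. This gives $\nu\le|o|e^{-|o|^2/4}\le1$ and $\nu\le|o|e^{-|o|^2/8}\gamma(Q)^{1/4}\le2\gamma(Q)^{1/4}$. It also shows that $o=0$ when $\gamma(Q)\ge3/4$.

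The remaining claim is trivial if $\gamma(Q)=1$. Otherwise let $h=\Phi^{-1}(\gamma(Q))\ge2/3$. The set $Q$ contains the ball of radius $h$ about the origin, since it would otherwise lie in a halfspace of measure less than $\Phi(h)$. For $\lambda\ge1$, the set $\lambda Q=Q+(\lambda-1)Q$ therefore contains the $(\lambda-1)h$-neighborhood of $Q$.

The Gaussian isoperimetric inequality states that the $s$-neighborhood of a set of measure $\Phi(h)$ has measure at least $\Phi(h+s)$. Thus $\gamma(\lambda Q)\ge\Phi(\lambda h)$, with equality at $\lambda=1$. Differentiating gives
$$
\tau=M_0(1)\ge h\,\Phi'(h)\ge h^2(1-\Phi(h))\ge\tfrac13(1-\gamma(Q)).
$$

**(iv)** For $\lambda\ge1$, convexity and $\varphi(v)\le0$ give $\{\varphi\le\lambda s\}\subseteq v+\lambda(Q-v)$. Take Gaussian measures and differentiate at $\lambda=1$. ∎

### A.2 The proof of Theorem 5

Draw $\theta$ uniformly from the unit sphere and let $f(x)=(1+\theta\cdot x)/2$. Let $P_\theta$ be the law of the interaction under this cost, and let $P_0$ be its law when every duel is decided by a fair coin.

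For $|s|\le1/4$, the relative entropy of a fair coin with respect to a coin of bias $s$ is $-\frac12\log(1-4s^2)\le\frac83s^2$. For any fixed $x,y$ in the unit ball,
$$
\mathbb E_\theta\,\psi(f(y)-f(x))^2\le16^{p-1}\,\mathbb E_\theta\,\theta_1^{2p}\le16^{p-1}\frac{(2p-1)!!}{d^p}\le\frac1{16}\Big(\frac{16p}d\Big)^p\le\frac1{16T}.
$$
Under $P_0$, the points played are independent of $\theta$. The chain rule therefore gives $\mathbb E_\theta\,\mathrm{KL}(P_0\|P_\theta)\le1/6$. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_\theta$ is at most $1/\sqrt{12}<0.3$.

Under $P_0$, symmetry and Chebyshev's inequality give $\mathbb P[\theta\cdot x_t<-\frac12]\le2/d\le1/8$. So under $P_\theta$, averaged over $\theta$, we have $f(x_t)\ge1/4$ with probability at least $1/2$. The same holds for $y_t$.

Since $\psi(1/4)=1/4$, the regret averaged over $\theta$ is at least $T/4$. Some $\theta$ therefore has regret at least $T/4$. ∎
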